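# Template Optimization Converges at the Intrinsic Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Template optimization (TpopT) estimates a signal on a $d$-dimensional manifold in $\mathbb R^D$ by running Riemannian gradient descent on its negative correlation with a noisy observation. For a manifold of extrinsic curvature at most $\kappa$, Yan et al. proved linear convergence to a unique minimizer when the noise level is $\sigma\lesssim 1/(\kappa\sqrt D)$. We prove it for $\sigma\lesssim 1/(\kappa\sqrt d)$, with no further assumption on the manifold. In this regime the objective can be nonconvex at arbitrarily small scales. We show that the tangential part of the noise keeps the minimizer out of the set where this would matter. We also enlarge the basin of attraction from radius $1/\kappa$ to $\pi/\kappa-O(\sigma\sqrt d)$, and show that unit steps reach statistical precision in doubly logarithmically many iterations. Examples show that the noise condition, the basin radius and the unit-step contraction factor are sharp up to numerical constants, and that the constant $\pi$ is exact.

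## 1 Introduction

*Families of signals with few degrees of freedom* arise throughout the physical sciences, and a basic task is to find the member of such a family that best explains a noisy measurement. Matched filtering does this by scanning a bank of templates. Yan et al. [1] analyzed the alternative of descending along the signal manifold, which they call TpopT.

Their main theorem has two regimes. When $\sigma\lesssim 1/(\kappa\sqrt d)$, the iterates enter an $O(\sigma\sqrt d)$ neighborhood of the true signal. Convergence of the iterates and uniqueness of the minimizer are obtained only when $\sigma\lesssim 1/(\kappa\sqrt D)$. The two conditions differ by the factor $\sqrt{D/d}$, which is large in the intended applications.

The stronger condition asks that the whole noise vector be shorter than the radius of curvature. Conditions of this type underlie the classical theory of projections and of nonlinear least squares [2, 3, 4], and recur in recent work on manifold estimation [5]. The mixed-order method of Wang et al. [6] extends TpopT to learned manifolds and escapes spurious minimizers. Its guarantee is again an error bound, of order $\kappa\sigma\sqrt d$. Uniform concentration of the Hessian can give convergence under large noise, but it needs control of third derivatives [7]. We know of no earlier result that removes $D$ under a curvature bound alone.

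This paper makes the following contributions:

- We prove uniqueness of the minimizer and linear convergence for $\sigma\lesssim 1/(\kappa\sqrt d)$, on a basin of radius nearly $\pi/\kappa$.
- We reduce the number of steps needed for a statistically meaningful accuracy $r$ from $O(\log(1/\kappa r))$ to $O(\log\log(1/\kappa r))$.
- We show that multiple initializations find the exact global minimizer, even when distant parts of the manifold nearly touch.
- We give matching examples, and an example showing that local convexity can fail once $\sigma\gtrsim1/(\kappa\sqrt D)$.

## 2 Problem Formulation and Methods

Let $S\subset\mathbb S^{D-1}$ be a smooth, connected, complete $d$-dimensional submanifold without boundary. We write $d_S$ for geodesic distance, $B(s,r)$ for the closed geodesic ball, and $P_s$ for the orthogonal projection onto $T_sS$. As in [1], the *extrinsic geodesic curvature* of $S$ is at most $\kappa$ if $\|\ddot\gamma\|\le\kappa$ for every unit-speed geodesic $\gamma$. No bound on higher derivatives is assumed. The observation is
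$$x=s_\natural+z,\qquad s_\natural\in S,\qquad z\sim\mathcal N(0,\sigma^2I),\qquad\sigma>0 .$$

**Template Optimization.** The objective is $f(s)=-\langle s,x\rangle$, and the iteration with step size $\tau$ is
$$s^{k+1}=\exp_{s^k}\bigl(-\tau\operatorname{grad}f(s^k)\bigr)=\exp_{s^k}\bigl(\tau P_{s^k}(x-s^k)\bigr).\tag{1}$$

**Multiple Initializations.** To search all of $S$, one runs (1) from each point of a net and keeps the iterate with the smallest objective value.

## 3 Theory: Convergence Without the Ambient Dimension

In the following theorem, $p$ sets the confidence level. The case to keep in mind is $p\asymp d$.

**Theorem 1.** *There are numerical constants $C,c>0$ with the following property. Suppose that $S$ has extrinsic geodesic curvature at most $\kappa$, that $p\ge d$, and that $\sigma\le c/(\kappa\sqrt p)$. Set*
$$\Delta=\frac\pi\kappa-C\sigma\sqrt p,\qquad \rho=C\kappa\sigma\sqrt{p+\log\log\frac1{\kappa\sigma}} .\tag{2}$$
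*Then $\Delta\ge3/\kappa$ and $\rho\le1/300$. With probability at least $1-e^{-p}$, the function $f$ has exactly one critical point $s^\star$ in $B(s_\natural,\Delta)$, and the following statements hold simultaneously, with $r_k=d_S(s^k,s^\star)$.*

*(a) The point $s^\star$ is the unique minimizer of $f$ on $B(s_\natural,\Delta)$. For every $s$ in this ball,*
$$\tfrac15\,d_S(s,s^\star)^2\le f(s)-f(s^\star)\le d_S(s,s^\star)^2.\tag{3}$$
*Its estimation error satisfies*
$$\bigl|\,d_S(s^\star,s_\natural)-\|P_{s_\natural}z\|\,\bigr|\le\rho\,\|P_{s_\natural}z\| .\tag{4}$$

*(b) For all $s^0\in B(s_\natural,\Delta)$, all $\tau\in(0,\frac1{64}]$ and all $k$,*
$$\tan(\kappa r_k/2)\le e^{-\tau k/3}\tan(\kappa r_0/2).\tag{5}$$

*(c) For all $s^0\in B(s_\natural,\frac{\pi}{2\kappa})$, all $\tau\in(0,1]$ and all $k$,*
$$r_{k+1}\le\Bigl(1-\tau+\tau\bigl(\tfrac38\kappa^2r_k^2+\rho\bigr)\Bigr)r_k\le\Bigl(1-\frac\tau{30}\Bigr)r_k .\tag{6}$$

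Taking $p=d$ and $\tau=1/64$ recovers both conclusions of [1, Theorem 1] under the weaker of its two noise conditions. The guarantees for convergence to $s^\star$ compare as follows.

| | Yan et al. [1] | Theorem 1, $p=d$ |
|---|---|---|
| Noise level | $c/(\kappa\sqrt D)$ | $c/(\kappa\sqrt d)$ |
| Basin radius for $\tau=1/64$ | $1/\kappa$ | $\pi/\kappa-C\sigma\sqrt d$ |
| Contraction factor | about $1-2.3\times10^{-4}$, for $\tau=1/64$ | $\frac38\kappa^2r_k^2+\rho$, for $\tau=1$ |

A curvature bound does not prevent other parts of $S$ from passing close to $s_\natural$, so $s^\star$ need not minimize $f$ over all of $S$. The next theorem concerns the global minimizer, which is the maximum likelihood estimate.

**Theorem 2.** *In the setting of Theorem 1, suppose that the balls $B(s^0_i,3/\kappa)$, $1\le i\le N$, cover $S$, and that $p\ge d+\log N$. From each $s^0_i$, take $625$ steps with $\tau=1/64$ and then continue with $\tau=1$. With probability at least $1-e^{-p}$, for every global minimizer $\hat s$ of $f$ there is an $i$ such that $r_k=d_S(s_i^k,\hat s)$ satisfies*
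$$r_k\le1/\kappa,\qquad r_{k+1}\le\bigl(\tfrac38\kappa^2r_k^2+\rho\bigr)r_k\qquad(k\ge625).\tag{7}$$
*For these $k$, the best current iterate $\tilde s^k$ satisfies $f(\tilde s^k)-\min_Sf\le r_k^2$ and $\|\tilde s^k-s_\natural\|\le C\sigma\sqrt p+2r_k$.*

**Interpretation: Sharpness of the Guarantees.** Since $\|P_{s_\natural}z\|^2/\sigma^2$ has the $\chi^2_d$ distribution, (4) says that the error equals that of a linear model up to a factor $1\pm\rho$. The other features of Theorem 1 are matched by examples. Below, $\kappa_0,c',C'$ are positive numerical constants.

**Proposition 3.**

*(i) (Basin.) If $S$ is a round sphere of radius $1/\kappa$, then on the event of Theorem 1, $f$ has a second critical point within distance $\pi/\kappa-0.99\|P_{s_\natural}z\|$ of $s_\natural$.*

*(ii) (Noise level and rate.) Let $S=\{uu^{\mathsf T}:u\in\mathbb S^d\}$, for which $\kappa=\sqrt2$. Fix $\beta=\kappa\sigma\sqrt{d+1}$ and let $d\to\infty$. The following hold with probability tending to one. If $\beta>2$, no local minimizer of $f$ on $S$ lies in $B(s_\natural,3/\kappa)$. If $\beta\le1$, then for every $\tau$ the linearization of (1) at the minimizer has spectral radius at least $\beta/8$.*

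*(iii) (Iterated logarithm.) For every small $\sigma$ there are a closed curve $S$ of curvature at most $\kappa_0$ and a point $s_\natural\in S$ for which the following holds with probability at least $0.9$. There is a critical point $s^\star$ within $O(\sigma)$ of $s_\natural$, and an $s^0$ with $0<r_0^2=O(\sigma)$, such that a unit step gives $r_1\ge c'\sigma\sqrt{\log\log(1/\sigma)}\,r_0$.*

*(iv) (Loss of convexity.) For every $\delta>0$ there is a closed curve in $\mathbb S^{D-1}$ of curvature at most $\kappa_0$ with the following property. If $\sigma\sqrt D\ge C'$, then with probability tending to one as $D\to\infty$, every arc of length $\delta$ contains a point where $\operatorname{Hess}f<0$.*

**Implications on Complexity.** With unit steps, $\varepsilon_k=\kappa r_k$ obeys $\varepsilon_{k+1}\le\max\{\frac34\varepsilon_k^3,\,2\rho\varepsilon_k\}$. Hence an accuracy $r\le1/(10\kappa)$ is reached after
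$$O\Bigl(\log\log\frac1{\kappa r}+\frac{\log(1/\kappa r)}{\log(1/\rho)}\Bigr)$$
steps. The second term is $O(1)$ when $r\gtrsim\sigma\sqrt p$. In that range, the cost $N\log(1/\kappa r)$ of [1] becomes $N\log\log(1/\kappa r)$, and the net may have radius $3/\kappa$ in place of $1/\kappa$.

**Proof Ideas.** At a critical point $s^\star$, split the negative gradient as
$$P_s(x-s)=P_s(s^\star-s)+P_s(x-s^\star).$$
The first term belongs to a noiseless problem whose signal is $s^\star$. It suffices to bound the second by a small multiple of $d_S(s,s^\star)$. This is a Lipschitz bound at the single point $s^\star$, and it can hold even when no uniform Hessian bound does.

The Lipschitz constant at a point is controlled by a maximal function of the derivative, as in the pointwise Sobolev inequalities of Morrey and Hajłasz [8, 9]. So the normal part of the noise determines a small set of bad points. The tangential part is independent of this set, and acts on the objective as a random linear tilt. The area formula then bounds the probability that a critical point is bad. This use of the area formula is borrowed from the Alexandrov–Bakelman–Pucci estimate [8], and a related change of variables gives Pázman's density for least squares estimates [3].

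For the deterministic part, we track the distance to $s^\star$ by triangle comparison, as in [10, 11]. The radius $\pi/\kappa$ comes from a stability version of the angle argument behind Schur's bow lemma. A unit step is a Gauss–Newton step along a geodesic. The gain in order from following geodesics is the idea behind geodesic acceleration [12].

## 4 Discussion and Limitations

Under a curvature bound alone, gradient descent converges up to the order of noise at which the minimizer can leave the basin altogether. The constants $c$ and $C$ are far from optimized, and we have not determined the best threshold for $\kappa\sigma\sqrt d$. Unit steps are analyzed only within radius $\pi/(2\kappa)$. The number of initializations in Theorem 2 can still be exponential in $d$. Finally, our results concern the exact iteration (1), and do not cover the kernel-interpolated or trained variants in [1].

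## References

[1] J. Yan, S. Wang, X. R. Wei, J. Wang, Z. Márka, S. Márka, J. Wright. TpopT: Efficient trainable template optimization on low-dimensional manifolds. arXiv:2310.10039, 2023.

[2] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[3] A. Pázman. Probability distribution of the multivariate nonlinear least squares estimates. *Kybernetika* 20, 1984.

[4] G. Chavent. *Nonlinear Least Squares for Inverse Problems.* Springer, 2009.

[5] Y. Shen, S. Wang, A. Lamy, M. Avagyan, J. Wright. Local averaging accurately distills manifold structure from noisy data. arXiv:2506.18761, 2025.

[6] S. Wang, M. Avagyan, Y. Shen, A. Lamy, T. Wang, S. Márka, Z. Márka, J. Wright. Fast, accurate manifold denoising by tunneling Riemannian optimization. *ICML*, 2025.

[7] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

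[8] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[9] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5, 1996.

[10] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

[11] F. Alimisis, B. Vandereycken. A geodesic convexity-like structure for the polar decomposition of a square matrix. arXiv:2412.13990, 2024.

[12] M. Transtrum, J. Sethna. Geodesic acceleration and the small-curvature approximation for nonlinear least squares. arXiv:1207.4999, 2012.

[13] P. Petersen. *Riemannian Geometry*, 3rd ed. Springer, 2016.

[14] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.

# Appendix

## A Overview

On the unit sphere, $f$ differs by a constant from
$$F(s)=\tfrac12\|s-x\|^2.$$
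In Sections B–E we work with $F$, and do not use that $S$ lies in a sphere. The last expression in (1) commutes with dilations, so in those sections **we rescale to $\kappa=1$**.

Call a point $y\in S$ **$\lambda$-calm** if
$$\|P_s(x-y)\|\le\lambda\,d_S(s,y)\qquad\text{for all }s\in B(y,\pi).$$

Section B derives Theorems 1 and 2 from two results. The first, in Section C, says that critical points are calm with high probability. The second, in Section D, analyzes a gradient step toward a calm point. Section E collects the geometry used in both, and Section F proves Proposition 3.

## B Proofs of Theorems 1 and 2

Let $C_1\ge1$ and $C_0\ge2$ be the constants of Theorem 4 and Lemma 7. Put
$$\omega=C_0\sigma\sqrt{3p},\qquad q=3p+2\log\log(1/\sigma),\qquad R=10^4C_0\sigma\sqrt q .$$
Choose $C$ so large that $C\sigma\sqrt p\ge144\,\omega$ and $\rho\ge3C_1R$. Next choose $c$ so small that $\sigma\sqrt p\le c$ implies
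$$\log\log(1/\sigma)\ge0,\qquad \rho\le1/300,\qquad 1+\log_2(1/\sigma)\le\log^2(1/\sigma).$$
Then $\Delta\ge3$ and $10^4\omega\le R\le\rho/3$.

For each deterministic $o\in S$, Lemma 7 and Theorem 4 show that each of the following statements fails with probability at most $e^{-3p}$.

- **(E1)** $\|P_sz\|\le\omega$ for all $s\in B(o,4)$.
- **(E2)** If $\|o-s_\natural\|\le R$, then every critical point of $F$ in $B(o,R)$ is $(\rho/3)$-calm.

**Proof of Theorem 1.** Assume (E1) and (E2) for $o=s_\natural$. This excludes probability at most $2e^{-3p}\le e^{-p}$.

*Existence and uniqueness.* Let $\gamma$ be a minimizing unit-speed geodesic from $s_\natural$ to $s$, of length $r\in[2\omega,\Delta]$. By Lemma 9,
$$\langle\operatorname{grad}F(s),\dot\gamma(r)\rangle\ge\sin r-\omega>0 .$$
Hence all critical points in $B(s_\natural,\Delta)$, and all minimizers of $F$ over this compact ball, lie in $B(s_\natural,2\omega)$. Let $s^\star$ be such a minimizer. It is an interior point, so it is critical, and by (E2) it is $(\rho/3)$-calm. By Theorem 8(a), the gradient is nonzero whenever $0<d_S(s,s^\star)\le4\omega$. So $s^\star$ is the only critical point in $B(s_\natural,\Delta)$.

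*Part (a).* Since $\Delta+2\omega<\pi$, Theorem 8(a) gives (3). Apply it also at $s=s_\natural$, where the gradient is $-P_{s_\natural}z$ and $r=d_S(s_\natural,s^\star)\le2\omega\le\rho$. This gives $\bigl|\|P_{s_\natural}z\|-r\bigr|\le\rho r/2$. In particular $r\le2\|P_{s_\natural}z\|$, and (4) follows.

*Part (b).* We check the hypothesis of Theorem 8(c) at every $s$ with $r=d_S(s,s^\star)\le\Delta+2\omega$. It is automatic when $r\le3$. When $r>3$, we have $\pi-r\ge142\,\omega$, so $\sin r\ge90\,\omega$ and
$$\|P_s(x-s^\star)\|\le\|P_sz\|+\|s_\natural-s^\star\|\le3\omega\le\tfrac1{30}\sin r .$$
Now $r_0\le\Delta+2\omega$, and Theorem 8(c) shows inductively that $r_k$ is nonincreasing and satisfies (5).

*Part (c).* Here $r_0\le\pi/2+2\omega\le8/5$, and (6) follows by induction from Theorem 8(b). ∎

**Proof of Theorem 2.** Let $o_i$ be a point of $B(s_i^0,3)$ nearest to $s_\natural$ in Euclidean distance. These points are deterministic. For every $i$, assume (E1) at $s_i^0$, (E2) at $o_i$, and
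$$\langle z,o_i-s_\natural\rangle\le\omega\|o_i-s_\natural\| .$$
The last inequality fails with probability at most $e^{-\omega^2/2\sigma^2}\le e^{-3p}$. The total failure probability is at most $3Ne^{-3p}\le e^{-p}$. Note that $\|P_sz\|\le\omega$ now holds on all of $S$.

Let $s\in B(s_i^0,3)$ and $\ell=\|s-s_\natural\|$. Then $\|o_i-s_\natural\|\le\ell$, $\|s-o_i\|\le2\ell$ and $d_S(s,o_i)\le6$. Since $3/\sin3<22$, Lemma 10(c) gives $d_S(s,o_i)\le44\ell$. Integrating along a minimizing geodesic from $o_i$ to $s$ yields $\langle z,s-o_i\rangle\le44\,\omega\ell$. Therefore
$$F(s)-F(s_\natural)=\tfrac12\ell^2-\langle z,s-s_\natural\rangle\ge\tfrac12\ell^2-45\,\omega\ell .\tag{8}$$

Let $\hat s$ be a global minimizer, and choose $i$ with $\hat s\in B(s_i^0,3)$. By (8), $\|\hat s-s_\natural\|\le90\,\omega$. Hence $\|o_i-s_\natural\|\le R$ and $d_S(\hat s,o_i)\le3960\,\omega\le R$. By (E2), $\hat s$ is $(\rho/3)$-calm.

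Since $r_0\le3$ and $e^{-625/192}\tan(3/2)<\tan(1/2)$, Theorem 8(c) gives $r_{625}\le1$. Theorem 8(b) then gives (7), and Theorem 8(a) gives $F(\tilde s^k)-F(\hat s)\le r_k^2$. Applying (8) to $\tilde s^k$, we obtain $\|\tilde s^k-s_\natural\|\le90\,\omega+\sqrt2\,r_k$. ∎

## C Maximal Function Bounds at Critical Points

**Theorem 4 (Main bound for critical points).** *There is a numerical constant $C_1$ with the following property. Let $q\ge2d$ and $\sigma\sqrt q\le R\le1/32$. Fix $o\in S$ with $\|o-s_\natural\|\le R$. With probability at least $1-(1+\log_2(1/R))e^{-q}$, every critical point of $F$ in $B(o,R)$ is $C_1R$-calm.*

We write $U_r$ for the closed ball of radius $r$ about the origin in $T_oS$, $|\cdot|$ for Lebesgue measure on $T_oS$, and $\operatorname{avg}$ for the corresponding average. The norm $\|\cdot\|_{L^q}$ is taken over the noise.

**Proof.** Let $\psi:U_{1/4}\to S$ be the chart of Lemma 11. Split $z$ into the independent parts $z_T=P_oz$ and $z_N=z-z_T$. Set
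$$G(u)=P_{\psi(u)}z_N,\qquad h(u)=\|DG(u)\| .$$
By Lemma 5, $\|h(u)\|_{L^q}\le24\sigma\sqrt q$ for each $u$. Put $M=R/(\sigma\sqrt q)\ge1$.

*Step 1: the bad set is small.* For $u\in U_R$, define
$$\Lambda(u)=\sup_{0<r\le R}\Bigl(\operatorname*{avg}_{u+U_r}h^q\Bigr)^{1/q},\qquad E=\{u\in U_R:\Lambda(u)>6000R\}.$$
The set $E$ depends only on $z_N$. The function $\Lambda$ is lower semicontinuous in $(u,z_N)$, so the sets below are measurable.

The Hardy–Littlewood inequality says that the maximal function of an integrable $g$ on $\mathbb R^d$ exceeds $t$ on a set of measure at most $3^d\|g\|_1/t$. Apply it to $h^q\mathbf 1_{U_{2R}}$ and take expectations:
$$\mathbb E|E|\le3^d\,|U_{2R}|\Bigl(\frac{24\sigma\sqrt q}{6000R}\Bigr)^q=6^d\,|U_R|\,(250M)^{-q}.\tag{9}$$

*Step 2: critical points avoid the bad set.* Since $P_oD\psi=I$, we have $D\psi(u)^{\mathsf T}z_T=z_T$. So $\psi(u)$ is critical exactly when
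$$\Phi(u):=D\psi(u)^{\mathsf T}\bigl(\psi(u)-s_\natural-z_N\bigr)=z_T .$$
The map $\Phi$ also depends only on $z_N$. Its derivative is symmetric, with quadratic form
$$v\mapsto\|D\psi(u)v\|^2+\bigl\langle D^2\psi(u)[v,v],\ \psi(u)-s_\natural-z_N\bigr\rangle .$$
For $u\in U_R$ we have $\|\psi(u)-s_\natural\|\le3R$. Lemmas 5 and 11 give
$$\bigl\|\,\|D\Phi(u)\|\,\bigr\|_{L^q}\le4+6R+12\sigma\sqrt q\le5 .$$
As $q\ge2d$, it follows that $\mathbb E|\det D\Phi(u)|^2\le5^{2d}$.

Conditionally on $z_N$, the density of $z_T$ is at most $(2\pi\sigma^2)^{-d/2}$. The area formula gives $|\Phi(E)|\le\int_E|\det D\Phi|$. Using Cauchy–Schwarz jointly in $(u,z_N)$, and then (9), we get
$$
\begin{aligned}
\mathbb P\bigl(z_T\in\Phi(E)\bigr)&\le(2\pi\sigma^2)^{-d/2}\,(\mathbb E|E|)^{1/2}\,\bigl(5^{2d}|U_R|\bigr)^{1/2}\\
&\le\frac{|U_R|}{(2\pi\sigma^2)^{d/2}}\,(5\sqrt6)^d\,(250M)^{-q/2}.
\end{aligned}
$$
Since $|U_R|\le(2\pi eR^2/d)^{d/2}$ and $et\le e^t$, the first factor is at most $(eM^2q/d)^{d/2}\le M^de^{q/2}$. Using $d\le q/2$, we conclude that
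$$\mathbb P\bigl(\psi(E)\text{ contains a critical point}\bigr)\le\Bigl(\frac{5\sqrt6\,e}{250}\Bigr)^{q/2}\le e^{-q}.\tag{10}$$

*Step 3: larger scales.* There are at most $\log_2(1/R)-1$ radii $r=2^{-j}$ in $[R,1/4]$. For each of them, Markov's inequality shows that
$$\Bigl(\operatorname*{avg}_{U_r}h^q\Bigr)^{1/q}\le24eR\tag{11}$$
fails with probability at most $e^{-q}$. By Lemma 7, the same failure bound holds for
$$\sup_{s\in B(o,4)}\|P_sz\|\le C_0R .\tag{12}$$
So, with the probability claimed in the theorem, $\psi(E)$ contains no critical point and all of (11) and (12) hold. Assume this from now on.

*Step 4: calmness.* Let $y\in B(o,R)$ be critical and let $s\in B(y,\pi)$. Note that $\|s_\natural-y\|\le2R$. If $d_S(s,y)\ge1/8$, then (12) gives
$$\|P_s(x-y)\|\le(C_0+2)R\le8(C_0+2)R\,d_S(s,y).$$

Otherwise, by Lemma 11, $s=\psi(u)$ and $y=\psi(u_0)$ with $u_0\in U_R\setminus E$ and $\delta:=\|u-u_0\|\le d_S(s,y)<1/8$. Since $P_y(x-y)=0$,
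$$P_s(x-y)=\bigl(G(u)-G(u_0)\bigr)+(P_s-P_y)(s_\natural-y+z_T).$$
By Lemma 10(b) and (12), the second term has norm at most $(C_0+2)R\,d_S(s,y)$. For the first term there are two cases.

- If $0<\delta\le R$, Lemma 6 on the ball $u_0+U_\delta$ bounds it by $8\delta\Lambda(u_0)\le48000R\delta$.
- If $\delta>R$, choose a radius $r=2^{-j}\in[2\delta,4\delta)$. Then $r\le1/4$ and $u,u_0\in U_r$. Lemma 6 and (11) bound the term by $8r\cdot24eR\le768eR\delta$.

The theorem follows with $C_1=48000+8(C_0+2)$. ∎

### C.1 Supporting Lemmas

**Lemma 5.** *Let $q\ge2d$, and let $\zeta$ be a centered Gaussian vector in $\mathbb R^D$ with covariance at most $\sigma^2I$. Let $Q:\mathbb R^d\to\mathbb R^D$ be linear or homogeneous quadratic, with $\|Q(v)\|\le1$ for unit $v$. Then*
$$\Bigl\|\sup_{\|v\|=1}|\langle Q(v),\zeta\rangle|\Bigr\|_{L^q}\le6\sigma\sqrt q .$$
*In any chart $\psi$ from Lemma 11, the map $G(u)=P_{\psi(u)}\zeta$ satisfies $\bigl\|\,\|DG(u)\|\,\bigr\|_{L^q}\le24\sigma\sqrt q$ for each $u$.*

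**Proof.** The supremum is the norm of a vector or of a symmetric matrix. It is therefore at most twice the maximum over a $\frac14$-net of the unit sphere, and there is such a net with at most $9^d$ points. Each term of the maximum has $L^q$ norm at most $\sigma\sqrt q$. This gives the bound $2\cdot9^{d/q}\sigma\sqrt q\le6\sigma\sqrt q$.

For the second claim, put $s=\psi(u)$. Lemma 10(a,b) and $\|D\psi\|\le2$ give
$$\|DG(u)\|\le2\|P_s\zeta\|+2\sup_{v\in T_sS,\ \|v\|=1}|\langle\mathrm{II}_s(v,v),\zeta\rangle| .$$
Apply the first claim to both terms. ∎

The next lemma is Morrey's inequality, in a range of exponents where its constant does not depend on the dimension.

**Lemma 6.** *Let $V\subset\mathbb R^d$ be a closed ball of radius $r$, let $G:V\to\mathbb R^D$ be $C^1$, and let $q\ge2d$. For all $u,u'\in V$,*
$$\|G(u)-G(u')\|\le8r\Bigl(\operatorname*{avg}_V\|DG\|^q\Bigr)^{1/q}.$$

**Proof.** Let $H=(\operatorname{avg}_V\|DG\|^q)^{1/q}$. For $t\in(0,1]$, the set $V_t=u+t(V-u)$ lies in $V$ and has measure $t^d|V|$. Integrating along segments and using Hölder's inequality,
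$$\bigl\|G(u)-\operatorname*{avg}_VG\bigr\|\le2r\int_0^1\operatorname*{avg}_{V_t}\|DG\|\,dt\le2rH\int_0^1t^{-d/q}\,dt\le4rH .$$
The same bound holds at $u'$. ∎

The last lemma bounds the tangent bundle process, which [1] treats by chaining. We give a direct proof of the form needed here.

**Lemma 7.** *There is a numerical constant $C_0\ge2$ such that, for all $o\in S$ and $q\ge2d$,*
$$\mathbb P\Bigl(\sup_{s\in B(o,4)}\|P_sz\|>C_0\sigma\sqrt q\Bigr)\le e^{-q}.$$

**Proof.** Take the chart at any point $o'$, and let $G(u)=P_{\psi(u)}z$. By Lemma 6,
$$\sup_{s\in B(o',1/4)}\|P_sz\|\le\|P_{o'}z\|+2\Bigl(\operatorname*{avg}_{U_{1/4}}\|DG\|^q\Bigr)^{1/q}.$$
By Lemma 5, the right side has $L^q$ norm at most $54\sigma\sqrt q$. By Lemma 10(f), $C_2^d$ such balls cover $B(o,4)$. So the supremum over $B(o,4)$ has $L^q$ norm at most $54\sqrt{C_2}\,\sigma\sqrt q$. Markov's inequality gives the claim with $C_0=54e\sqrt{C_2}$. ∎

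## D Gradient Steps Toward a Calm Point

**Theorem 8.** *Let $y$ be $(\rho/3)$-calm, where $\rho\le1/300$. Let $r=d_S(s,y)<\pi$, and let $r^+$ be the distance from $\exp_s(\tau P_s(x-s))$ to $y$.*

*(a) We have $r^2/5\le F(s)-F(y)\le r^2$ and $\bigl|\|\operatorname{grad}F(s)\|-r\bigr|\le(r^2/6+\rho/3)r$.*

*(b) If $r\le8/5$ and $0<\tau\le1$, then $r^+\le\bigl(1-\tau+\tau(\frac38r^2+\rho)\bigr)r\le(1-\tau/30)r$.*

*(c) Suppose that $\|P_s(x-y)\|\le\frac1{30}\sin r$, which is automatic for $r\le3$. If $0<\tau\le1/64$, then $r^+\le r$ and $\tan(r^+/2)\le e^{-\tau/3}\tan(r/2)$.*

**Proof.** A calm point is critical, so the case $r=0$ is trivial. Otherwise let $\gamma$ be a minimizing unit-speed geodesic from $y$ to $s$, and put
$$v=-r\dot\gamma(r),\qquad w=P_s(y-s),\qquad\xi=P_s(x-y),\qquad a=\langle w,v\rangle/r .$$
Then $\exp_sv=y$ and $-\operatorname{grad}F(s)=w+\xi$. By Lemma 9 and calmness,
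$$\|w+\xi-v\|\le(r^2/6+\rho/3)\,r .\tag{13}$$

(a) The gradient bound follows from (13). By Lemma 9 and calmness, the derivative
$$\tfrac{d}{dt}F(\gamma(t))=\langle\dot\gamma,\gamma-y\rangle-\langle\dot\gamma,x-y\rangle$$
lies between $\sin t-\rho t/3$ and $t+\rho t/3$. Integrate, and use $1-\cos r\ge2r^2/\pi^2$ together with $2/\pi^2-\rho/6>1/5$.

(b) Both $\tau(w+\xi)$ and $\tau v$ have norm at most $(1+\rho/3)r\le1.61$. The point $\exp_s(\tau v)$ is at distance $(1-\tau)r$ from $y$. By Lemma 10(d) and (13),
$$r^+\le(1-\tau)r+\tfrac94\tau\,(r^2/6+\rho/3)\,r .$$
This gives the first inequality. The second follows from $\frac38r^2+\rho\le0.96+\frac1{300}<\frac{29}{30}$.

(c) For $r\le3$, the hypothesis follows from $\rho/3\le1/900<(\sin3)/90$ and the monotonicity of $(\sin r)/r$.

By Lemma 9, $\sin r\le a\le\|w\|$ and $\|w\|^2\le11ra$. Hence
$$\langle w+\xi,v\rangle\ge\tfrac{29}{30}ra,\qquad\|w+\xi\|^2\le11\bigl(\tfrac{31}{30}\bigr)^2ra .$$
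Also $r+\tau\|w+\xi\|<3.5$, so Lemma 10(e) gives
$$(r^+)^2\le r^2-\tau ra\Bigl(\tfrac{29}{15}-55\bigl(\tfrac{31}{30}\bigr)^2\tau\Bigr)\le r^2-\tau r\sin r .$$
Thus $r^+\le r':=r-\frac\tau2\sin r$. On $[r',r]$ we have $\sin t\le\frac32\sin r$, and therefore
$$\log\frac{\tan(r/2)}{\tan(r'/2)}=\int_{r'}^r\frac{dt}{\sin t}\ge\frac\tau3 .\qquad∎$$

### D.1 Supporting Lemma

Near distance $\pi$, the radial part of the noiseless gradient can be arbitrarily small. The last inequality below shows that the whole gradient is then small. This is why one step size works on the entire basin.

**Lemma 9.** *Let $\gamma$ be a unit-speed geodesic from $y$ to $s$ of length $r\in(0,\pi]$. Put $v=-r\dot\gamma(r)$, $w=P_s(y-s)$ and $a=\langle s-y,\dot\gamma(r)\rangle$. Then*
$$\sin r\le a\le r,\qquad\|w-v\|\le r^3/6,\qquad\|w\|^2\le11\,ra .$$

**Proof.** Take a parallel orthonormal frame $E_1=\dot\gamma,E_2,\dots,E_d$ along $\gamma$, so that $\dot E_i=\mathrm{II}(E_1,E_i)$. Write
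$$\gamma(t)-y=\sum_ig_i(t)E_i(t)+n(t),$$
with $n(t)$ normal to $S$, and set $m=\|n\|$. Then $a=g_1(r)$, $\|w\|=\|g(r)\|$ and $\|w-v\|=\|g(r)-re_1\|$.

Define $b_i=\langle n,\mathrm{II}(E_1,E_i)\rangle/m$ where $m>0$, and $b=0$ elsewhere. By Lemma 10(a), $\|b\|\le1$. Differentiating $g_i=\langle\gamma-y,E_i\rangle$ and $\|g\|^2+m^2=\|\gamma-y\|^2$ gives
$$\dot g=e_1+mb,\qquad\dot m=-\langle b,g\rangle\tag{14}$$
almost everywhere. On the set where $m=0$, this uses that a nonnegative Lipschitz function has derivative zero at almost every one of its zeros.

We have $\|g\|,m\le t$, so $a\le r$, and (14) gives $m\le t^2/2$. Consequently $\|g(r)-re_1\|\le\int_0^rm\le r^3/6$.

With $Y=(g,m)\in\mathbb R^{d+1}$, the system (14) reads
$$\dot Y=e_1+\Omega Y,\qquad Y(0)=0,\qquad\Omega=\begin{pmatrix}0&b\\-b^{\mathsf T}&0\end{pmatrix}.$$
Let $O(t)$ solve $\dot O=\Omega O$ with $O(0)=I$. This matrix is orthogonal, so $\theta(t)=O(t)^{\mathsf T}e_1$ is a curve on the unit sphere. Its speed is $\|\Omega e_1\|=|b_1|$. Variation of constants gives
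$$a=\int_0^r\langle\theta(r),\theta(t)\rangle\,dt\ge\int_0^r\cos\bigl(r-t-\delta(t)\bigr)\,dt,\qquad\delta(t)=\int_t^r(1-|b_1|).$$
By concavity of the sine, $\cos(u-\delta)\ge\cos u+\frac\delta2\sin u$ for $0\le\delta\le u\le\pi$. Inserting this and exchanging the order of integration,
$$a\ge\sin r+\frac12\int_0^r\bigl(1-|b_1(t)|\bigr)\bigl(\cos(r-t)-\cos r\bigr)\,dt .$$
For $0\le t\le r\le\pi$,
$$\cos(r-t)-\cos r=2\sin(r-t/2)\sin(t/2)\ge1-\cos t .$$
Let the subscript $\perp$ denote coordinates $2,\dots,d$. Since $1-|b_1|\ge\frac12\|b_\perp\|^2$, we obtain
$$a\ge\sin r+\frac14\int_0^r\|b_\perp\|^2(1-\cos t)\,dt .\tag{15}$$
In particular $a\ge\sin r$.

Next, $m^2/(1-\cos t)\le\pi t/2$ for $0<t\le r$. For $t\le\pi/2$, this follows from $m\le t^2/2$ and $1-\cos t\ge4t^2/\pi^2$. For $t\ge\pi/2$, it follows from $m\le t$ and $1-\cos t\ge2t/\pi$. Now (14), Cauchy–Schwarz and (15) give
$$\|g_\perp(r)\|^2\le\int_0^r\frac{m^2}{1-\cos t}\,dt\int_0^r\|b_\perp\|^2(1-\cos t)\,dt\le\frac{\pi r^2}4\cdot4a\le\pi^2ra .$$
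Hence $\|w\|^2\le a^2+\pi^2ra\le11ra$. ∎

## E Supporting Results on Geometry

The facts in this section are standard, and we record them with constants. Let $\mathrm{II}$ be the second fundamental form of $S$ in $\mathbb R^D$. For $\zeta\in\mathbb R^D$, define the symmetric operator $A_\zeta$ on $T_sS$ by $\langle A_\zeta u,v\rangle=\langle\mathrm{II}(u,v),\zeta\rangle$.

**Lemma 10.** *Suppose that $\kappa=1$.*

*(a) $\|A_\zeta\|\le\|(I-P_s)\zeta\|$ and $\|\mathrm{II}(u,v)\|\le\|u\|\|v\|$.*

*(b) The derivative of $s\mapsto P_s\zeta$ in the direction $v$ is $\mathrm{II}(v,P_s\zeta)+A_\zeta v$. Moreover, $\|P_s-P_{s'}\|\le d_S(s,s')$.*

*(c) If $r=d_S(s,s')\le2\pi$, then $\|s-s'\|\ge2\sin(r/2)$.*

*(d) The map $\exp_s$ is $\frac94$-Lipschitz from the ball of radius $1.61$ in $T_sS$ to $(S,d_S)$.*

*(e) If $y=\exp_sv$ with $\|v\|=d_S(s,y)$, and $\|v\|+\|u\|\le3.5$, then*
$$d_S(\exp_su,y)^2\le\|v\|^2-2\langle u,v\rangle+5\|u\|^2 .$$

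*(f) Every ball of radius $4$ is covered by at most $C_2^d$ balls of radius $1/4$, for a numerical constant $C_2\ge1$.*

**Proof.** (a) Geodesics satisfy $\ddot\gamma=\mathrm{II}(\dot\gamma,\dot\gamma)$, so $\mathrm{II}(u,u)$ is a normal vector of length at most $\|u\|^2$. The norm of a symmetric operator is attained on its quadratic form, which gives the first bound. The second follows by taking the supremum over unit $\zeta$.

(b) Differentiate $P=\sum_iE_iE_i^{\mathsf T}$ in a parallel frame. The two resulting terms are orthogonal, with norms at most $\|v\|\|P_s\zeta\|$ and $\|v\|\|(I-P_s)\zeta\|$. So the derivative of $P$ has norm at most $\|v\|$.

(c) Along a minimizing geodesic, $\dot\gamma$ moves on the unit sphere at speed at most one. Hence
$$\langle\gamma(r)-\gamma(0),\dot\gamma(r/2)\rangle\ge\int_{-r/2}^{r/2}\cos t\,dt=2\sin(r/2).$$

Parts (d)–(f) are immediate for $d=1$. For $d\ge2$, the Gauss equation and (a) place all sectional curvatures in $[-2,1]$. We use the standard comparison theorems [13].

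(d) There are no conjugate points before distance $\pi$. Rauch's theorem gives $\|D\exp_s(u)\|\le\sinh(\sqrt2\|u\|)/(\sqrt2\|u\|)$, which is less than $9/4$ for $\|u\|\le1.61$.

(e) By Toponogov's hinge theorem, the distance is at most the third side of the hinge with the same side lengths and angle in the plane of curvature $-2$. In that plane, the Hessian of half the squared distance to a point is at most $\sqrt2\,t\coth(\sqrt2\,t)$ at distance $t$. This is less than $5$ for $t\le3.5$. Taylor's formula along the side of length $\|u\|$ gives the claim.

(f) Take a maximal $\frac14$-separated subset of the ball. By the Bishop–Gromov inequality, its size is at most the ratio of the volumes of balls of radii $9$ and $1/8$ in the $d$-dimensional space of curvature $-2$. This ratio is at most $C_2^d$. ∎

**Lemma 11.** *Let $o\in S$ and $\Pi(s)=P_o(s-o)$. There is a smooth map $\psi:U_{1/4}\to S$ such that $\Pi\circ\psi$ is the identity, $\psi(\Pi(s))=s$ for $s\in B(o,1/4)$, and $\|D\psi\|,\|D^2\psi\|\le2$.*

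**Proof.** Let $W$ be the open geodesic ball of radius $1/2$ about $o$. On $W$ we have $\|P_s-P_o\|\le1/2$, so the singular values of $D\Pi$ are at least $\sqrt3/2$.

Let $s\ne s'$ in $W$ be joined by a minimizing geodesic $\gamma$, of length $r<1$. By Lemma 10(b,c),
$$\|(I-P_o)(s-s')\|\le\int_0^rd_S(\gamma(t),o)\,dt\le\frac r2+\frac{r^2}4<2\sin\frac r2\le\|s-s'\| .$$
So $\Pi$ is injective on $W$, and is a diffeomorphism onto an open set.

For $\|u\|\le1/4$, any partial lift of the segment $[0,u]$ starting at $o$ has length at most $2\|u\|/\sqrt3<0.3$. It stays in the compact set $B(o,0.3)\subset W$, so the whole segment lifts. Thus $\psi=(\Pi|_W)^{-1}$ is defined on $U_{1/4}$, and $\|D\psi\|\le2/\sqrt3$. Since $\Pi$ is $1$-Lipschitz, it maps $B(o,1/4)$ into $U_{1/4}$.

Finally, for unit $v,v'$, the vector $\eta=D^2\psi(u)[v,v']$ is orthogonal to $T_oS$, so $\|P_{\psi(u)}\eta\|\le\|\eta\|/2$. Its normal part at $\psi(u)$ is $\mathrm{II}(D\psi\,v,D\psi\,v')$, which has norm at most $4/3$. Hence $\|\eta\|\le(2/\sqrt3)(4/3)<2$. ∎

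## F Proof of Proposition 3

**(i)** The critical points of a linear function on a round sphere come in antipodal pairs. The antipode of $s^\star$ is at distance $\pi/\kappa-d_S(s^\star,s_\natural)$ from $s_\natural$. Now apply (4).

**(ii)** Put $n=d+1$, and work in the space of symmetric $n\times n$ matrices with the Frobenius norm. The geodesics of $S$ are circles of radius $1/\sqrt2$, and
$$d_S(uu^{\mathsf T},u'u'^{\mathsf T})=\sqrt2\arccos|\langle u,u'\rangle| .$$
We have $x=u_\natural u_\natural^{\mathsf T}+\frac\beta2W$, where $W$ is a GOE matrix with off-diagonal variance $1/n$. Almost surely, $x$ has distinct eigenvalues $\lambda_1>\dots>\lambda_n$. The only local minimizer of $f(uu^{\mathsf T})=-u^{\mathsf T}xu$ is given by the top eigenvector, and the Hessian there has eigenvalues $\lambda_1-\lambda_i$, $i\ge2$.

For fixed $\theta\in(0,1)$, the overlap of $u_\natural$ with the top eigenvector of $W+\theta u_\natural u_\natural^{\mathsf T}$ tends to zero in probability [14, Section 3.1]. Take $\theta=2/\beta$. For $\beta>2$, the distance from the minimizer to $s_\natural$ therefore tends to $\pi/\kappa$.

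Now let $\beta\le1$. The linearization of (1) at the minimizer is $I-\tau\operatorname{Hess}f$. For every $\tau$, its spectral radius is at least
$$\frac{(\lambda_1-\lambda_n)-(\lambda_1-\lambda_2)}{(\lambda_1-\lambda_n)+(\lambda_1-\lambda_2)}\ge\frac{\lambda_2-\lambda_n}{2(\lambda_1-\lambda_n)} .$$
The spectrum of $W$ obeys the semicircle law on $[-2,2]$, and $\|W\|\to2$. With interlacing, this gives $\lambda_2-\lambda_n\ge\beta$ and $\lambda_1-\lambda_n\le1+3\beta\le4$ with probability tending to one.

**A family of curves.** For a smooth $\phi:\mathbb R/2\pi\mathbb Z\to\mathbb R^{D-2}$ with $\|\phi\|,\|\phi'\|,\|\phi''\|\le1/2$, let
$$\Gamma(u)=\bigl(\sqrt{1-\|\phi(u)\|^2}\,(\cos u,\sin u),\ \phi(u)\bigr).$$
This is an embedded closed curve in $\mathbb S^{D-1}$. Its speed is at least $\sqrt3/2$ and $\|\Gamma''\|$ is bounded by a numerical constant. So its curvature is at most a numerical constant $\kappa_0$.

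We take $s_\natural=\Gamma(0)$ and write $z=(z_1,z_2,z')$. In each construction below, $\chi$ is a fixed smooth function supported in $(-\frac12,\frac12)$, with $\chi(0)=0$ and $|\chi|,|\chi'|,|\chi''|\le\frac12$.

**(iii)** Choose $\chi$ with $\chi'(0)=\alpha>0$. Let $a_1,\dots,a_m$ be the powers of $1/4$ in $[\sigma^{3/4},\sigma^{1/2}]$, so that $m\asymp\log(1/\sigma)$. Take $D=m+2$ and, on $[-\pi,\pi]$,
$$\phi(u)=\sum_ja_j^2\,\chi(u/a_j-1)\,e_j .$$
The summands have disjoint supports, and $\|\Gamma'\|=1+O(\sigma)$. For small $\sigma$, with probability at least $0.9$, we have $|z_1|,|z_2|\le3\sigma$ and $\sigma\sqrt{\log m}\le|z'_j|\le1$ for some $j$. Assume this event.

Write $(x_1,x_2)=A(\cos u^\star,\sin u^\star)$, where $A=1+O(\sigma)$ and $u^\star=O(\sigma)$. Since $\phi$ vanishes near $u^\star$, the point $s^\star=\Gamma(u^\star)$ is critical. Let $s^0=\Gamma(a_j)$. Then
$$r_0=(a_j-u^\star)(1+O(\sigma))\asymp a_j,$$
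so $r_0^2=O(\sigma)$. A unit step moves by the signed arc length
$$\frac{\langle\Gamma'(a_j),x\rangle}{\|\Gamma'(a_j)\|}=\frac{-A\sin(a_j-u^\star)+\alpha a_jz_j'}{1+O(\sigma)}=-r_0+\alpha a_jz'_j+O(\sigma a_j).$$
Hence $r_1\ge\bigl(\alpha\sqrt{\log m}-O(1)\bigr)\sigma a_j$, which is the claim.

**(iv)** Choose $\chi$ with $\chi'(0)=0$ and $\chi''(0)=\alpha>0$. Let $w_1,\dots,w_m$ be a $\frac12$-net of the unit sphere of $\mathbb R^{D-2}$, extended periodically in the index. For a large integer $L$, put $\epsilon=2\pi/(mL)$ and
$$\phi(u)=\sum_{j\in\mathbb Z}\epsilon^2\chi(u/\epsilon-j)\,w_j .$$
At $u=j\epsilon$, the vector $\Gamma'$ has unit length and is orthogonal to $\Gamma''=(-\cos u,-\sin u,\alpha w_j)$. At this point,
$$\operatorname{Hess}f=-\langle\Gamma'',x\rangle\le1+\|(z_1,z_2)\|-\alpha\langle w_j,z'\rangle .$$
Some residue class $j$ modulo $m$ has $\langle w_j,z'\rangle\ge\|z'\|/2$. With probability tending to one, $\|z'\|\ge\sigma\sqrt D/2$ and $\|(z_1,z_2)\|\le\alpha\sigma\sqrt D/8$. At all points of that class the Hessian is then at most $1-\alpha\sigma\sqrt D/8$, which is negative when $\sigma\sqrt D\ge C':=9/\alpha$. For $L$ large enough, every arc of length $\delta$ contains a point of every class. ∎
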